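# A Short Proof of Moreau's Theorem on the Sweeping Process with Finite Retraction

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

### 1a. The Problem

Let $H$ be a real Hilbert space, with scalar product $(\cdot\mid\cdot)$ and norm $|\cdot|$. Let $I$ be a real interval with a least element $t_0$; it may be unbounded or open on the right. A closed convex set $C(t)\subset H$ is given for each $t\in I$, together with a point $a\in C(t_0)$. The *sweeping process*, introduced by Moreau in connection with elastoplasticity, asks for a locally absolutely continuous $u:I\to H$ such that

$$u(t_0)=a,\qquad -du/dt\in N(t,u(t))\quad\text{for almost every }t. \tag{1.1}$$

Here $N(t,x)$ is the normal cone $\{y:(y\mid z-x)\le 0\text{ for all }z\in C(t)\}$ if $x\in C(t)$, and is empty otherwise. The point $u$ thus moves only when the set pushes it.

Moreau [9] solved this problem under a one-sided hypothesis, *finite retraction*, which also allows $C$ to jump. His theorem has three parts. The discrete solutions converge uniformly. Their limit satisfies a measure form of (1.1) when the retraction is right continuous. It satisfies (1.1) itself when the retraction is locally absolutely continuous. We give a shorter proof of all three parts, with uniqueness, under the same hypotheses.

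Most of the labour in the known proofs goes into showing that the limit solves the equation. In [9] the discrete solutions are interpolated, a weakly convergent subsequence of velocities is extracted in $L^2(dr,H)$, and the inclusion is recovered through support functions and Mazur's lemma. The convergence proof in [9] also draws on the separate theory [8].

The closest later proof in this generality is Recupero's [11], which extends [10]. It first treats the Lipschitz case, by means of an integral formulation tested against measurable selections of $C$. It then reduces the general case to that one, by filling the jumps of $C$ with geodesics in the space of convex sets. Other integral formulations are studied in [3, 5, 6], and a weaker hypothesis on the retraction in [12].

None of these devices is needed below. With $r$ the retraction function, the proof rests on one inequality:

$$|u(t)-z|^2\le |u(s)-z|^2+\big(r(t)-r(s)\big)^2\qquad\text{for }s\le t,\ z\in C(s). \tag{1.2}$$

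The discrete solutions satisfy it exactly at their nodes, and this makes them converge. It contains no derivative, so it passes to the limit. Its remainder is quadratic, so differentiating it gives (1.1). The velocity of an approximate solution is never formed.

We use the elementary properties of projections on closed convex sets, standard integration theory, and Lebesgue's theorem in the following form [4; 2, Appendix].

**(L)** *A locally absolutely continuous mapping of an interval into a Hilbert space is strongly differentiable almost everywhere and is an indefinite integral of its derivative.*

### 1b. Retraction

Write $\delta(z,B)$ for the distance from $z$ to $B$, and $e(A,B)=\sup_{z\in A}\delta(z,B)$. The *retraction function* of $C$ is

$$r(t)=\sup\sum_{j=1}^n e\big(C(\tau_{j-1}),C(\tau_j)\big),$$

the supremum being over all finite sequences $t_0=\tau_0\le\dots\le\tau_n=t$. Throughout the paper $C$ has *finite retraction*, that is, $r(t)<\infty$ for every $t\in I$.

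By definition $r(t_0)=0$, and $r(s)+e(C(s),C(t))\le r(t)$ for $s\le t$. Hence $r$ is nondecreasing and

$$\delta(z,C(t))\le\delta(z,C(s))+r(t)-r(s)\qquad(s\le t,\ z\in H). \tag{1.3}$$

In particular no $C(t)$ is empty. Superscripts $-$ and $+$ on a function denote its left and right limits.

### 1c. Partitions and Step Functions

We keep the construction of [9]. Let $\mathrm{lfp}(I)$ be the set of partitions $P:I_0,I_1,\dots$ of $I$ into intervals of any kind, listed from left to right, such that each compact subset of $I$ meets only finitely many of them. This set is directed by refinement. For $t<\sup I$ put

$$C^+(t)=\{z\in H:\ \delta(z,C(\tau))\to0\text{ as }\tau\downarrow t\}.$$

Given $P$, let $t_i=\inf I_i$. Let $C_i=C(t_i)$ if $t_i\in I_i$, and $C_i=C^+(t_i)$ otherwise. The *discrete solution* $u_P$ takes on $I_i$ the constant value $x_i$, where

$$x_0=a,\qquad x_{i+1}=\operatorname{proj}(x_i,C_{i+1}).$$

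### 1d. Results of Part 2

Proposition 2a states that the net $(u_P)$ converges uniformly on all of $I$, with no continuity assumption on $r$. It also gives the variation bound and the jump relations for the limit. This covers Propositions 2a and 2c–2e of [9]. Section 2b, which the rest of the proof does not use, removes the factor 2 from Moreau's error estimate and shows that the resulting bound is attained. The results of [9] on dependence on the data, restriction and change of variable are not treated here.

The cell-by-cell comparison of two discrete solutions, and the choice of a partition with square-summable oscillations, are Moreau's. Our Lemma 1 is the computation behind his Lemma 1(2a), with a negative term retained that he discards. That term makes the estimates telescope exactly to (1.2).

### 1e. Results of Part 3

Propositions 3a–3c have the content of the propositions with the same numbers in [9]. They give existence and uniqueness in the sense of differential measures when $r$ is right continuous, and in the sense of (1.1) when $r$ is locally absolutely continuous.

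Recovering an equation from inequalities against fixed test points is the idea behind Bénilan's integral solutions [1]; see also [2]. For sweeping processes it occurs in the theory of sets with nonempty interior [7], where one tests against points lying in $C(\tau)$ throughout a time interval. The remainder in (1.2) allows every point of the single set $C(s)$ as a test point. We do not know of an earlier use of (1.2) for this purpose.

The uniqueness argument is Moreau's, and we include a proof of the calculus inequality that he quotes for it. The chain rule proved in Section 3b is also known [11, Proposition 2.2].

## 2. WEAK SOLUTIONS

### 2a. Existence

**PROPOSITION 2a.** *Let $C$ have closed convex values and finite retraction, and let $a\in C(t_0)$. Then the functions $u_P$ are well defined, and the net $(u_P)$, $P\in\mathrm{lfp}(I)$, converges uniformly on $I$. Its limit $u$ satisfies $u(t_0)=a$, $u(t)\in C(t)$ for every $t$, inequality (1.2), and*

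$$|u(t)-u(s)|\le r(t)-r(s)\qquad(s\le t), \tag{2.1}$$

$$u(t)=\operatorname{proj}(u^-(t),C(t))\qquad(t>t_0), \tag{2.2}$$

$$u^+(t)=\operatorname{proj}(u(t),C^+(t))\qquad(t<\sup I). \tag{2.3}$$

Following [9], we call $u$ the *weak solution*. By (2.1) its variation on $[s,t]$ is at most $r(t)-r(s)$.

**LEMMA 1.** *Let $K\subset H$ be nonempty, closed and convex. Let $x\in H$, $y=\operatorname{proj}(x,K)$ and $k=|y-x|$. Then for every $z\in H$*

$$|y-z|^2-|x-z|^2\le 2k\,\delta(z,K)-k^2 .$$

*Proof.* The left side equals $2(y-x\mid y-z)-k^2$. With $z'=\operatorname{proj}(z,K)$ we have $(y-x\mid y-z')\le0$ and $(y-x\mid z'-z)\le k\,\delta(z,K)$. Add these two inequalities. ∎

The next lemma, known from [8], is needed only because a member of $P$ may be open on the left.

**LEMMA 2.** *For $t<\sup I$ the set $C^+(t)$ is nonempty, closed and convex, and $\delta(x,C^+(t))=\lim_{\tau\downarrow t}\delta(x,C(\tau))$ for every $x\in H$.*

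*Proof.* By (1.3), $\delta(x,C(\tau))-r(\tau)$ is a nonincreasing function of $\tau\in I$. So $f(x)=\lim_{\tau\downarrow t}\delta(x,C(\tau))$ exists and is finite. The function $f\ge0$ is convex and 1-Lipschitz. Hence its zero set $C^+(t)$ is closed and convex, and $f\le\delta(\cdot,C^+(t))$.

Fix $x$, and put $y_\tau=\operatorname{proj}(x,C(\tau))$ and $k_\tau=|y_\tau-x|$. For $t<\sigma\le\tau$, Lemma 1 with $K=C(\tau)$ and $z=y_\sigma$ gives

$$|y_\tau-y_\sigma|^2\le k_\sigma^2-k_\tau^2+2k_\tau\big(r(\tau)-r(\sigma)\big).$$

The right side tends to $0$ as $\sigma,\tau\downarrow t$. So $y_\tau$ has a limit $y$, and $f(y)=0$, $|x-y|=f(x)$. ∎

Thus $u_P$ is well defined. To treat both kinds of left endpoint together, adjoin to $I$ a new instant $t^+$ for each $t<\sup I$, placed after $t$ and before every $\tau>t$. Put $C(t^+)=C^+(t)$ and $r(t^+)=r^+(t)$. By Lemma 2, the monotone functions $r$ and $\delta(z,C(\cdot))-r$ have simply been extended by their right limits. They stay monotone, so (1.3) holds for the new instants as well.

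The *nodes* of $P$ are the instants $\theta_0<\theta_1<\cdots$, where $\theta_i=t_i$ if $t_i\in I_i$ and $\theta_i=t_i^+$ otherwise. Then $C_i=C(\theta_i)$ and $r(\theta_i)=\inf_{I_i}r$. A node of $P$ is a node of every refinement of $P$. We write $u_P(\theta_i)=x_i$.

**LEMMA 3.** *Let $\theta$ be a node of $P$, let $z\in C(\theta)$, and let $t\in I$ with $t\ge\theta$. Then*

$$|u_P(t)-z|^2\le|u_P(\theta)-z|^2+\big(r(t)-r(\theta)\big)^2. \tag{2.4}$$

*Proof.* Let $\theta=\theta_i$ and $t\in I_n$, and put $\rho_j=r(\theta_j)-r(\theta)$. Fix $j$ with $i<j\le n$, and let $k=|x_j-x_{j-1}|$. Since $x_{j-1}\in C(\theta_{j-1})$ and $z\in C(\theta)$, (1.3) gives

$$k\le\rho_j-\rho_{j-1},\qquad \delta(z,C(\theta_j))\le\rho_j .$$

By Lemma 1,

$$|x_j-z|^2-|x_{j-1}-z|^2\le 2k\rho_j-k^2=\rho_j^2-(\rho_j-k)^2\le\rho_j^2-\rho_{j-1}^2 .$$

Sum over $j$, and use $\rho_i=0$ and $0\le\rho_n\le r(t)-r(\theta)$. ∎

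*Proof of the Proposition.* Let $\omega_i$ be the oscillation of $r$ on the member $I_i$ of $P$. Let $Q$ refine $P$, and put $d_i=|u_Q(\theta_i)-x_i|$, so that $d_0=0$. Lemma 3, applied to $Q$ with $\theta=\theta_i$ and $z=x_i$, gives for $t\in I_i$

$$|u_Q(t)-u_P(t)|^2\le d_i^2+\big(r(t)-r(\theta_i)\big)^2\le d_i^2+\omega_i^2 .$$

If $I_{i+1}$ exists, take $t$ in the last member of $Q$ contained in $I_i$. Then $u_Q(\theta_{i+1})$ and $x_{i+1}$ are the projections of $u_Q(t)$ and $u_P(t)$ on the same set $C(\theta_{i+1})$. Projections are nonexpansive, so $d_{i+1}^2\le d_i^2+\omega_i^2$. Therefore, for $t\in I_n$,

$$|u_Q(t)-u_P(t)|^2\le\sum_{i<n}\omega_i^2+\big(r(t)-r(\theta_n)\big)^2\le\sum_i\omega_i^2. \tag{2.5}$$

Given $\varepsilon>0$, cut $[0,\infty[$ into consecutive intervals of lengths $\varepsilon,\varepsilon/2,\varepsilon/3,\dots$. Their nonempty inverse images under $r$ form a $P\in\mathrm{lfp}(I)$ with $\sum\omega_i^2\le2\varepsilon^2$. By (2.5) the net is uniformly Cauchy, so it converges uniformly to a function $u$ with $u(t_0)=a$.

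Fix $s\in I$. For all sufficiently fine $P$, $s$ is a node, so $u_P(s)\in C(s)$ and (2.4) holds with $\theta=s$. In the limit we get $u(s)\in C(s)$ and (1.2). Taking $z=u(s)$ in (1.2) gives (2.1), so $u$ has one-sided limits.

Finally, $u_P$ satisfies (2.2) whenever $t>t_0$ is a node, and (2.3) whenever $t^+$ is a node, by its definition. Uniform convergence carries both relations over to $u$. ∎

### 2b. The Error Bound

**PROPOSITION 2b.** *Under the hypotheses of Proposition 2a, let $t\in I_n$, and suppose that the oscillation of $r$ on each of $I_0,\dots,I_n$ is at most $p$. Then*

$$|u(t)-u_P(t)|\le\big(p\,r(t)\big)^{1/2}.$$

*Proof.* Pass to the limit in $Q$ in the first inequality of (2.5). Then use $\omega_i^2\le p\,(r(\theta_{i+1})-r(\theta_i))$ for $i<n$, and $r(t)-r(\theta_n)\le p$. ∎

*Remark.* Proposition 2h of [9] has the bound $2(p\,r(t))^{1/2}$. The present one is attained. Let $b_0,\dots,b_{n-1}$ be an orthonormal basis of $H=\mathbf R^n$, and let $K_i=\{\sum_{j<i}\lambda_jb_j:0\le\lambda_j\le1\}$, with $K_0=\{0\}$. On $I=[0,n]$ put $C(t)=K_i+(t-i)b_i$ for $i\le t<i+1$, and $C(n)=K_n$. At integer times the set only grows, and $r(t)=t$.

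Take $a=0$, and let $P$ consist of the intervals $[i,i+1[$ and $\{n\}$. Then $p=1$ and $u_P=0$. The function equal to $\sum_{j<i}b_j+(t-i)b_i$ on $[i,i+1]$ solves (1.1), so it is $u$ by Proposition 3c below. Hence $|u(n)-u_P(n)|^2=n=p\,r(n)$.

## 3. RIGHT-CONTINUOUS AND STRONG SOLUTIONS

### 3a. Uniqueness

A right-continuous $w:I\to H$ of locally bounded variation has a differential measure $dw$, determined by $dw(]s,t])=w(t)-w(s)$ and $dw(\{t_0\})=0$.

**DEFINITION** [9]. Such a $w$ is a *solution in the sense of differential measures* if there are a nonnegative Radon measure $d\mu$ on $I$ and a function $w'\in\mathcal L^1_{\rm loc}(d\mu,H)$ such that

$$dw=w'\,d\mu,\qquad -w'(t)\in N(t,w(t))\quad\text{for every }t\in I. \tag{3.1}$$

**PROPOSITION 3a.** *If $u_1,u_2$ are right-continuous solutions in this sense, then $|u_1-u_2|$ is nonincreasing. In particular, at most one such solution starts from $a$.*

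*Proof.* Write $du_m=u_m'\,d\mu_m$ as in (3.1). Put $d\mu=d\mu_1+d\mu_2$, so that $d\mu_m=h_m\,d\mu$ with $0\le h_m\le1$. Let $w=u_1-u_2$ and $g=h_1u_1'-h_2u_2'$. Then $dw=g\,d\mu$, and $(w\mid g)\le0$ everywhere by the definition of $N$.

Let $A=]s,t]$. The symmetric kernel $(g(\sigma)\mid g(\tau))$ is nonnegative on the diagonal. So its integral over $A\times A$ is at most twice its integral over the part where $\sigma\le\tau$. By Fubini's theorem this reads

$$|w(t)-w(s)|^2\le2\int_A\big(w(\tau)-w(s)\mid g(\tau)\big)\,d\mu(\tau).$$

Adding $2(w(s)\mid w(t)-w(s))$ to both sides gives $|w(t)|^2-|w(s)|^2\le2\int_A(w\mid g)\,d\mu\le0$. ∎

### 3b. Existence Theorem

Expanding the square in (1.2) and dropping $|u(t)-u(s)|^2$, we obtain for the weak solution

$$2\big(u(t)-u(s)\mid u(s)-z\big)\le\big(r(t)-r(s)\big)^2\qquad(s\le t,\ z\in C(s)). \tag{3.2}$$

It remains to divide by $r(t)-r(s)$.

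**PROPOSITION 3b.** *Under the hypotheses of Proposition 2a, suppose that $r$ is right continuous. Then the weak solution $u$ is right continuous and is a solution in the sense of differential measures, with $d\mu=dr$.*

*Proof.* By (2.1), $u$ is right continuous with locally bounded variation.

*The density.* Let $J=\bigcup_{t\in I}[0,r(t)]$, and set $r^-(t_0)=0$. For $\sigma\in J$ let $\varphi(\sigma)$ be the least $t$ with $r(t)\ge\sigma$; it exists by right continuity. Then $\varphi(\sigma)\le t$ if and only if $\sigma\le r(t)$, so $dr$ is the image of Lebesgue measure under $\varphi$. Moreover

$$r^-(\varphi(\sigma))\le\sigma\le r(\varphi(\sigma)). \tag{3.3}$$

Hence the points of $J$ outside the closure of $r(I)$ make up the countably many *gaps* $]r^-(t),r(t)[$ at the jumps of $r$.

By (2.1), $u=v\circ r$ with $v$ 1-Lipschitz on $r(I)$. Extend $v$ to $J$, first by continuity and then affinely across each gap; it remains 1-Lipschitz. Let $Z$ consist of the ends of $J$, the ends of the gaps, and the points where $v$ is not differentiable. This is a Borel set, and it is Lebesgue-null by (L). Let $v'$ be the derivative of $v$ off $Z$, and $0$ on $Z$. Define

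$$u'(t)=v'\!\left(\frac{r^-(t)+r(t)}2\right).$$

This function is bounded and Borel, with separable range. Since $v'$ is constant on each gap, (3.3) gives $u'(\varphi(\sigma))=v'(\sigma)$ for $\sigma\notin Z$. So by (L),

$$\int_{]s,t]}u'\,dr=\int_{r(s)}^{r(t)}v'(\sigma)\,d\sigma=u(t)-u(s),$$

that is, $du=u'\,dr$.

*The inclusion.* Fix $s\in I$. If $r$ jumps at $s$, then $-u'(s)$ is a positive multiple of $u^-(s)-u(s)$, which lies in $N(s,u(s))$ by (2.2). If $r$ is continuous at $s$ and $r(s)\in Z$, then $u'(s)=0\in N(s,u(s))$.

In the remaining case $u'(s)$ is the derivative of $v$ at $r(s)$. Since $r(s)$ is an end neither of $J$ nor of a gap, there are instants $\tau_n>s$ with $r(\tau_n)>r(s)$ and $r(\tau_n)\to r(s)$. Put $t=\tau_n$ in (3.2), divide by $r(\tau_n)-r(s)$, and let $n\to\infty$. This gives $(u'(s)\mid u(s)-z)\le0$ for every $z\in C(s)$, which is $-u'(s)\in N(s,u(s))$. ∎

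### 3c. Strong Solutions

This case follows directly from Part 2, without differential measures.

**PROPOSITION 3c.** *Under the hypotheses of Proposition 2a, suppose that $r$ is locally absolutely continuous. Then the weak solution $u$ is the unique locally absolutely continuous solution of (1.1).*

*Proof.* By (2.1), $u$ is locally absolutely continuous. By (L), both $u$ and $r$ are differentiable at almost every interior point $s$ of $I$. At such a point, divide (3.2) by $t-s$ and let $t\downarrow s$. The right side tends to $0$, so

$$\Big(\frac{du}{dt}(s)\ \Big|\ u(s)-z\Big)\le0\qquad\text{for every }z\in C(s).$$

Since $u(s)\in C(s)$, this is (1.1).

If $u_1,u_2$ both solve (1.1), the function $|u_1-u_2|^2$ is locally absolutely continuous and vanishes at $t_0$. Its derivative is nonpositive almost everywhere, by the definition of $N$. Hence $u_1=u_2$. ∎
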